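\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Vars}{\mathrm{Vars}}
\newcommand{\Cont}{\mathrm{Conts}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Loops}{\mathrm{Loops}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qacc}{q_{\mathrm{acc}}}
\newcommand{\blank}{\flat}
\newcommand{\rulebox}[1]{\begin{center}\fbox{\parbox{0.93\linewidth}{#1}}\end{center}}

\title{Acyclic Functional Dependencies under Local Consistency:\\ Exact Complexity and Limits of Axiomatisation}
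\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional dependencies (FDs) are not transitive over families of relations that are only locally consistent. Barlag, Hannula, Kontinen, Pardal and Virtema showed that entailment of unary FDs is nevertheless NL-complete when contexts have two variables, and gave sound rules with polynomial-time derivability for larger contexts. We show that tractability ends with the third variable, even for acyclic FDs. For acyclic FDs and every non-trivial positive commutative monoid $K$, entailment over locally consistent families of $K$-relations is EXPTIME-complete if contexts have at most three variables or the FDs are unary. Without these two restrictions it is 2EXPTIME-complete, and contexts of four variables suffice for hardness. Hence no sound proof system that introduces no new contexts and has polynomial-time one-step derivability is complete for acyclic unary FDs with ternary contexts. We also show that derivability by the known rules is PTIME-complete. The main proofs translate, in both directions, between acyclic FDs and circuits that compute subgroups of a free group.
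\end{abstract}

\section{Introduction}

Data often comes as a collection of overlapping views with no guarantee of a common source. The tables of a database may agree pairwise without being projections of one table \citep{BFMY83}. The outcome distributions of a quantum experiment may have matching marginals and no joint distribution \citep{AB11}. Both are cases of local consistency without global consistency, and both can be described by $K$-relations, whose tuples carry weights from a monoid $K$ \citep{AK25}.

\citet{BHKPV} ask which inferences between functional dependencies (FDs) survive in this setting. The answer depends on the \emph{contexts}, that is, on the sets of variables that are observed together. For unary FDs and binary contexts, they prove that reflexivity and a \emph{cycle rule} are complete and that entailment is NL-complete. For ternary contexts they find a further sound schema, the \emph{contextual chain rule}, and decide derivability by the three rules in polynomial time. They do not claim that these rules are complete.

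How far can this tractability be pushed? The most promising case is that of \emph{acyclic} sets of FDs. The cycle rule, which rests on a counting argument, then has nothing to act on, and one might hope that a few more variants of transitivity would suffice. Here is one variant that would have to be added.

\begin{example}\label{ex:intro}
Consider the following FDs and ternary contexts.
\begin{center}
\begin{tabular}{ll}
\toprule
FDs & $d\to c,\quad c\to x,\quad x\to u,\quad u\to v,\quad c\to v,\quad v\to y$\\
Contexts & $dcx,\quad dxu,\quad duv,\quad dcv,\quad cvy,\quad cxy$\\
\bottomrule
\end{tabular}
\end{center}
Each FD describes a function. The four contexts containing $d$ force the function from $c$ to $v$ to be the composite along $c\to x\to u\to v$. Now take a pair of values of $xy$ and extend it by a value of $c$. By the context $cvy$, the value of $y$ is obtained from that of $c$ by way of $v$, and hence by way of $x$. So $x\to y$ holds. The three rules do not derive it (Proposition~\ref{prop:incomplete}).
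\end{example}

The example shows that ternary contexts can say that a diagram commutes. We shall use this ability to encode exponentially long computations.

The closest earlier work is that of \citet{CK84}, who treat pairwise consistency as a set of typed inclusion dependencies. Over possibly infinite databases, they prove that implication is decidable for acyclic FDs and typed inclusion dependencies, and that FDs under pairwise consistency have no complete axiomatisation with a bounded number of premises per rule. The latter result leaves room for schemas such as the chain rule. Their complexity lower bounds, for typed acyclic dependencies, are NP-hardness and, over bounded domains, PSPACE-hardness. We know of no stronger lower bound for acyclic FDs with typed inclusion dependencies. To the best of our recollection, the thesis of \citet{Cos85} also shows, under pairwise consistency, that unrestricted implication is undecidable for cyclic unary FDs and agrees with finite implication for acyclic unary FDs. We use neither statement, and claim no novelty for the second. General inclusion dependencies together with FDs have an undecidable implication problem \citep{CV85}. Inclusion dependencies alone have recently been axiomatised over monoids by \citet{HIV26}.

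\medskip
\noindent\textbf{Our Contributions.}
We determine the complexity of entailment from acyclic sets of FDs, for every non-trivial positive commutative monoid (Theorem~\ref{thm:main} and Table~\ref{tab:results}). It is EXPTIME-complete with contexts of three variables and 2EXPTIME-complete with contexts of four or more. For unary FDs it stays EXPTIME-complete from three variables on.

The lower bounds limit axiomatisations unconditionally. With derivations as defined by \citet{BHKPV}, no sound rules with polynomial-time one-step derivability are complete for acyclic unary FDs and ternary contexts. For acyclic FDs with contexts of four variables, even exponential time per step is not enough. The 2EXPTIME lower bound also applies to the problem that Cosmadakis and Kanellakis proved decidable. In addition, we show that the polynomial-time derivability problem of \citet{BHKPV} is PTIME-complete.

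\begin{table}[t]
\centering
\begin{tabular}{@{}lllcll@{}}
\toprule
Problem & FDs & Graph & Context size & Complete for & Reference\\
\midrule
entailment & unary & any & $2$ & NL & \citet{BHKPV}\\
\midrule
derivability & unary & any, or acyclic & $\geq 3$ & PTIME & Prop.~\ref{prop:ptime}$^\dagger$\\
entailment & unary & acyclic & $\geq 3$ & EXPTIME & Thm.~\ref{thm:main}\\
entailment & all & acyclic & $3$ & EXPTIME & Thm.~\ref{thm:main}\\
entailment & all & acyclic & $\geq 4$ & 2EXPTIME & Thm.~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Summary of results. An entry $\geq k$ covers every bound of at least $k$ on the size of contexts, and also the unbounded case. Derivability refers to reflexivity, the cycle rule and the chain rule. $\dagger$: the upper bound is due to \citet{BHKPV}.}
\label{tab:results}
\end{table}

Our method is to attach a subgroup of a free group to each variable. Unary FDs then correspond to conjugation and join, and FDs with larger left-hand sides to intersection. Section~\ref{sec:upper} turns this into algorithms, using the foldings of \citet{Sta83} and separation theorems of \citet{Hal49} and \citet{WZ98}. Section~\ref{sec:lower} shows that FDs can express every circuit made of these three operations, and that such circuits simulate alternating machines. The simulation builds on two known ideas: subgroup membership in free groups can evaluate Boolean circuits \citep{AM84}, and a tape can be represented by a product with one automaton per cell \citep{Koz77,BMMW00}.

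\section{Preliminaries}

\subsection{Contextual Families}

We use the framework of \citet{BHKPV}. Throughout, $K$ is a commutative monoid that is non-trivial and \emph{positive}, meaning that a sum is $0$ only if its terms are. A \emph{$K$-relation} over a finite set $C$ of variables gives a weight in $K$ to each assignment from $C$ to a finite set of values. Its \emph{support} consists of the assignments of non-zero weight. Its \emph{marginal} on $C'\subseteq C$ is obtained by adding the weights of assignments with the same restriction to $C'$. A \emph{contextual $K$-family} has one $K$-relation for each member of a downward closed set of contexts, and any two of them have equal marginals on their common variables.

A $K$-relation satisfies the FD $X\to Y$ if assignments in its support that agree on $X$ also agree on $Y$. A family satisfies the FD if its member over $X\cup Y$ does. The FD is \emph{unary} if $|X|=|Y|=1$. A \emph{context dependency} (CD) is an FD $X\to X$, written simply $X$. Its only role is to make $X$ a context. For a finite set $\Sigma$ of FDs, let $\Cont(\Sigma)$ consist of all subsets of the sets $\Vars(\psi)$, $\psi\in\Sigma$. We write $\Sigma\models_K\phi$ if $\phi$ holds in every contextual $K$-family that has all contexts in $\Cont(\Sigma\cup\{\phi\})$ and satisfies $\Sigma$.

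\begin{definition}
The \emph{width} of an instance $(\Sigma,\phi)$ is the largest size of a set in $\Cont(\Sigma\cup\{\phi\})$. The \emph{dependency graph} of $\Sigma$ has an arrow from $u$ to $v$ whenever $u\in X$ and $v\in Y\setminus X$ for some $X\to Y$ in $\Sigma$. We call $\Sigma$ \emph{acyclic} if this graph has no directed cycle.
\end{definition}

Acyclicity places no restriction on the hypergraph of contexts.

It is convenient to allow infinite relations in intermediate steps. A \emph{model} of $\Sigma$ is a family $(R_C)_{C\in\Cont(\Sigma)}$ of non-empty, possibly infinite, ordinary relations that satisfies $\Sigma$ and in which $R_{C'}$ is the projection of $R_C$ whenever $C'\subseteq C$. We write $D_a$ for the set of values that the variable $a$ takes in a model. A unary FD $u\to v$ of $\Sigma$ makes $R_{uv}$ the graph of a surjection $D_u\to D_v$. A path of unary FDs \emph{defines} the composite of these functions.

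\subsection{Free Groups}

Groups act on the right, and $F(A)$ is the free group on a finite alphabet $A$. An \emph{inverse automaton} $\cZ$ is a directed graph with edges labelled by letters, in which the edges of each letter form a partial injection. A walk may use an edge backwards, and then reads the inverse letter. The labels of the closed walks at a vertex $z$ form a subgroup $\Loops(\cZ,z)$ of $F(A)$. We need the following facts.

\begin{itemize}
\item[(F1)] \citep{Sta83,KM02} A reduced word lies in $\Loops(\cZ,z)$ iff it labels a closed walk at $z$. If $w$ labels a walk from $z$ to $z'$, then $\Loops(\cZ,z')=w^{-1}\Loops(\cZ,z)w$. Given a spanning tree of a connected $\cZ$, the group is generated by the closed walks that use exactly one edge outside the tree. The loop group of a product of inverse automata is the intersection of their loop groups. Any finite labelled graph with a base vertex can be \emph{folded} in polynomial time into an inverse automaton that is no larger and has the same loop group. In particular, finite intersections of finitely generated subgroups are finitely generated.

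\item[(F2)] \citep{Hal49} If $H\leq F(A)$ is finitely generated and $w\notin H$, then some subgroup of finite index contains $H$ but not $w$.

\item[(F3)] \citep{WZ98} If $H_1,\dots,H_k\leq F(A)$ are finitely generated and $U\supseteq\bigcap_i H_i$ is a subgroup of finite index, then there are subgroups $U_i\supseteq H_i$ of finite index with $\bigcap_i U_i\subseteq U$.
\end{itemize}

In the formulation of \citet[Proposition~2.4]{Min22}, the theorem behind (F3) says that for every normal subgroup $M$ of finite index there is another such subgroup $N$ with $H_1N\cap H_2N\subseteq(H_1\cap H_2)M$. Taking $M\subseteq U$ gives (F3) for $k=2$, and larger $k$ follow by induction. An empty intersection is the whole group, so the cases $k\leq1$ are trivial.

\section{The Reach of the Chain Rule}

Besides reflexivity ($X\to Y$ for $Y\subseteq X$), \citet{BHKPV} use the following rules. The variables in them need not be distinct.

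\rulebox{\textbf{Cycle rule.} From $x_1\to x_2\to\dots\to x_n\to x_1$, infer $x_1\to x_n$.

\smallskip
\textbf{Contextual chain rule.} Infer $x_1\to x_n$ from the CD $x_1c_1x_n$ together with
\begin{itemize}
\item the FDs $x_k\to x_{k+1}$ and $c_k\to x_n$ and the CD $x_kc_kx_{k+1}$, for $1\leq k<n$;
\item the CDs $c_{k-1}x_kc_k$ and $c_{k-1}c_kx_n$, for $1<k<n$.
\end{itemize}}

As in their paper, a \emph{derivation} of $\phi$ from $\Sigma$, by these or any other rules, may contain only FDs $\psi$ with $\Vars(\psi)\in\Cont(\Sigma\cup\{\phi\})$. The next lemma isolates the mechanism of Example~\ref{ex:intro}.

\begin{lemma}\label{lem:wheel}
Suppose that $\Sigma$ contains two paths of unary FDs from $s$ to $s'$, an FD $d\to s$, and the CD $duv$ for every step $u\to v$ of either path. Then the two paths define the same function in every model of $\Sigma$.
\end{lemma}
\begin{proof}
Let $\sigma\in D_s$ and choose $\delta$ with $(\delta,\sigma)\in R_{ds}$. Fix one of the paths. We claim that, for each variable $v$ on it, the only value paired with $\delta$ in $R_{dv}$ is the image of $\sigma$ along the path. For $v=s$ this is the FD $d\to s$. For a step $u\to v$, extend a pair $(\delta,\nu)\in R_{dv}$ to a triple of $R_{duv}$. Its $u$-value is the image of $\sigma$ by induction, and so $\nu$ is as claimed. Now apply the claim to $s'$ for both paths.
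\end{proof}

We call this configuration a \emph{wheel} with \emph{hub} $d$.

\begin{proposition}\label{prop:incomplete}
The set $\Sigma$ of Example~\ref{ex:intro} entails $x\to y$ over every $K$, but reflexivity, the cycle rule and the chain rule do not derive $x\to y$ from $\Sigma$.
\end{proposition}
\begin{proof}
By positivity, the supports of a non-empty $K$-family satisfying $\Sigma$ form a model. Entailment thus follows from Lemma~\ref{lem:wheel} and the argument in the example.

Every derivable unary FD follows a path of the dependency graph, which is acyclic. So the first occurrence of $x\to y$ in a derivation must come from the chain rule. Of the variables that share a context with $x$, only $u$ and $y$ can be reached from $x$. Hence the chain has a step with $x_k=x$ and $x_{k+1}=u$. The CD $xc_ku$ forces $c_k\in\{d,x,u\}$. But the premise $c_k\to y$ is unavailable, because $dy$ and $uy$ are not contexts and $x\to y$ has not occurred yet.
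\end{proof}

Although the rules are incomplete, their polynomial-time algorithm cannot be improved to NL unless NL equals PTIME. The proof is in the appendix.

\begin{proposition}\label{prop:ptime}
Derivability of a unary FD by reflexivity, the cycle rule and the chain rule is PTIME-complete under logspace reductions, already for acyclic sets of unary FDs and ternary CDs.
\end{proposition}

\section{Entailment of Acyclic Dependencies}\label{sec:upper}

Call an FD \emph{proper} if it has the form $Z\to a$ with $a\notin Z$. An FD $Z\to Y$ can be replaced by the CD $Z\cup Y$ and the proper FDs $Z\to a$, $a\in Y\setminus Z$. A conclusion can be split in the same way, once its context has been added to $\Sigma$ as a CD. Neither step changes the width or the dependency graph. In this section we therefore assume that $\Sigma$ is acyclic and consists of CDs and proper FDs, that $\phi$ is a proper FD $X\to y$, and that the CD $p_*=X\cup\{y\}$ belongs to $\Sigma$. Put $P=\{\Vars(\psi)\mid\psi\in\Sigma\}$.

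\subsection{A Characterisation by Subgroups}

A model is \emph{homogeneous} if some group $G$ acts on all the sets $D_a$ so that each $R_C$ is a single orbit. If $s$ is any member of an orbit of assignments, then
\begin{equation}\label{eq:stab}
\text{the orbit satisfies } Z\to a\quad\Longleftrightarrow\quad\bigcap_{b\in Z}\Stab(s(b))\subseteq\Stab(s(a)).
\end{equation}
Building relations from cosets in this way is familiar from information theory \citep{CY02}.

Order $P$ arbitrarily. Let $F$ be free on a letter $t$ and letters $e_{pq}$ for $p<q$ in $P$, and put $e_{qp}=e_{pq}^{-1}$ and $e_{pp}=1$. Informally, $e_{pq}$ passes from an assignment over $p$ to a compatible one over $q$, and $t$ passes between two assignments that agree on $X$. For each variable $a$ fix some $p_a\in P$ containing $a$. Given subgroups $H_a\leq F$, one for each variable, write
\[
H_{a,p}=e_{p\,p_a}\,H_a\,e_{p_a\,p}\qquad(a\in p\in P).
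\]

\begin{definition}
The tuple $(H_a)_a$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] $e_{p_a\,p}\,e_{pq}\,e_{q\,p_a}\in H_a$ for all $p,q\in P$ containing $a$;
\item[(A2)] $t\in H_{a,p_*}$ for all $a\in X$;
\item[(A3)] $\bigcap_{b\in Z}H_{b,p}\subseteq H_{a,p}$ for every proper FD $Z\to a$ of $\Sigma$, where $p=Z\cup\{a\}$.
\end{itemize}
\end{definition}

There is a least admissible tuple. To obtain it, go through the variables in a topological order and let $H_a$ be generated by what the three conditions demand of it. By (F1), all its members are finitely generated.

\begin{theorem}\label{thm:char}
Let $\Sigma$ be acyclic and let $(H_a)_a$ be the least admissible tuple. The following are equivalent.
\begin{enumerate}
\item $\phi$ holds in every model of $\Sigma$.
\item $\Sigma\models_K\phi$.
\item $\phi$ holds in every finite homogeneous model of $\Sigma$.
\item $t\in H_{y,p_*}$.
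\end{enumerate}
\end{theorem}
\begin{proof}
$(1\Rightarrow2)$ By positivity, the supports of a $K$-family that satisfies $\Sigma$ and violates $\phi$ yield a model that violates $\phi$.

$(2\Rightarrow3)$ In a finite homogeneous model we may take $G$ to be finite. Fix $\kappa\neq0$ in $K$, and give each member of $R_C$ the sum of $|G|/|R_C|$ copies of $\kappa$ as its weight. For $C'\subseteq C$, all fibres of the projection $R_C\to R_{C'}$ have size $|R_C|/|R_{C'}|$. So we obtain a contextual $K$-family, and by positivity its supports are the given relations.

$(3\Rightarrow4)$ Suppose $t\notin H_{y,p_*}$. We first find an admissible tuple $(U_a)_a$ of subgroups of finite index with $t\notin U_{y,p_*}$. Start with $U_a=F$ for $a\neq y$, and choose $U_y\supseteq H_y$ by (F2). Treat the variables $a$ in reverse topological order. For each proper FD $Z\to a$, with $p=Z\cup\{a\}$, we have $\bigcap_{b\in Z}H_{b,p}\subseteq H_{a,p}\subseteq U_{a,p}$. By (F3) we can shrink the groups $U_b$, $b\in Z$, so that they still contain $H_b$, still have finite index, and satisfy (A3) for this FD. The group $U_a$ is never changed afterwards, so this instance of (A3) persists. Conditions (A1) and (A2) hold because $U_a\supseteq H_a$.

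Let $D_a$ be the finite set of right cosets of $U_a$. For $p\in P$ define an assignment $s_p$ by $s_p(a)=U_ae_{p_a\,p}$, and let $R_p$ be its $F$-orbit. By (A1), the assignments $s_pe_{pq}$ and $s_q$ agree on $p\cap q$. Hence $R_p$ and $R_q$ have the same projection to $p\cap q$. The stabiliser of $s_p(a)$ is $U_{a,p}$. By \eqref{eq:stab} and (A3), the relations $R_p$ and their projections form a finite homogeneous model. It violates $\phi$, by (A2) and $t\notin U_{y,p_*}$.

$(4\Rightarrow1)$ Suppose that $s,s'\in R_{p_*}$ violate $\phi$ in some model. Consider the graph on $P\times F$ that joins $(p,g)$ to $(q,ge_{pq})$ for $p<q$, and $(p_*,g)$ to $(p_*,gt)$. It is a forest, since a cycle would spell a non-empty reduced word equal to $1$. We can therefore label its vertices with assignments $\omega(p,g)\in R_p$ such that
\begin{itemize}
\item $\omega(p_*,1)=s$ and $\omega(p_*,t)=s'$;
\item the ends of an $e_{pq}$-edge agree on $p\cap q$, and the ends of a $t$-edge agree on $X$.
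\end{itemize}
Indeed, extend the labelling outwards in each tree, using local consistency across $e_{pq}$-edges and copying the assignment across the remaining $t$-edges.

For $a\in p$ define the subgroup
\[
S_{a,p}=\{h\in F\mid \omega(p,gh)(a)=\omega(p,g)(a)\text{ for all }g\in F\},
\]
and put $S_a=S_{a,p_a}$. For $a\in p\cap q$ we have $\omega(p,g)(a)=\omega(q,ge_{pq})(a)$. This identity gives $S_{a,p}=e_{p\,p_a}S_ae_{p_a\,p}$, in agreement with our notation, and it gives (A1). The $t$-edges give (A2), and the FDs of $\Sigma$ give (A3). So $(S_a)_a$ is admissible, and $H_{y,p_*}\subseteq S_{y,p_*}$. Finally, $t\notin S_{y,p_*}$ because $s(y)\neq s'(y)$.
\end{proof}

\begin{corollary}\label{cor:upper}
For acyclic $\Sigma$, the problem $\Sigma\models_K\phi$ is in 2EXPTIME. It is in EXPTIME if every proper FD of $\Sigma$ has at most one variable on the left.
\end{corollary}
\begin{proof}
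Let $n$ be the input size, and let $r\geq1$ bound the left-hand sides of the proper FDs. Compute inverse automata for the groups $H_a$ in topological order. If the earlier automata have size at most $\sigma$, then by (F1) the next one is obtained by folding at most $n$ products of at most $r$ automata, together with polynomially many further edges. Its size is at most $n^{O(1)}(\sigma+O(1))^r$. After at most $n$ stages, sizes and running time are singly exponential if $r=1$, and doubly exponential if $r\leq n$. It remains to test condition~4 of Theorem~\ref{thm:char}.
\end{proof}

\subsection{Arbitrary FDs with Ternary Contexts}

At width three, an FD $ab\to c$ fills a whole context, and other contexts see only the binary projections of that context. We show that this makes it possible to avoid the intersections in (A3).

Let $\Sigma_1$ initially consist of the CDs $p\in P$ and the proper FDs of $\Sigma$ with at most one variable on the left. Then repeat the following step until nothing changes:
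\[
\text{if }ab\to c\text{ is in }\Sigma\text{ and }\Sigma_1\models_K a\to b,\text{ add }a\to c\text{ to }\Sigma_1.
\]
Here $a$ and $b$ may be taken in either order. The dependency graph of $\Sigma_1$ remains a subgraph of that of $\Sigma$.

\begin{proposition}\label{prop:ternary}
Let $\Sigma$ be acyclic and $(\Sigma,\phi)$ of width at most three. Then $\Sigma\models_K\phi$ iff $\phi\in\Sigma$ or $\Sigma_1\models_K\phi$. Hence entailment for such instances is in EXPTIME.
\end{proposition}
\begin{proof}
Each added FD follows from $a\to b$ and $ab\to c$ inside the context $abc$. So $\Sigma$ entails all of $\Sigma_1$, which gives one direction. For the other, suppose $\phi\notin\Sigma$ and $\Sigma_1\not\models_K\phi$. By Theorem~\ref{thm:char}, it suffices to build a model of $\Sigma$, of any cardinality, that violates $\phi$.

Call a proper FD $ab\to c$ of $\Sigma$ \emph{open} if neither $a\to c$ nor $b\to c$ is in $\Sigma_1$. For an open FD, Theorem~\ref{thm:char} gives a finite homogeneous model of $\Sigma_1$ that violates $a\to b$. Fix a topological order for $\Sigma$, and make every variable after $b$ constant by identifying all its values. The result is still a homogeneous model of $\Sigma_1$, since each proper FD is either untouched or has a constant right-hand side. It still violates $a\to b$, and now $c$ is constant. By homogeneity, \emph{every} member of $R_{abc}$ has a companion in $R_{abc}$ that differs from it exactly at $b$. There is a similar model with $a$ and $b$ exchanged.

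Form the direct product of one finite model of $\Sigma_1$ that violates $\phi$ and countably infinitely many copies of each of the models just described. This is a model $(R_C)_C$ of $\Sigma_1$ that violates $\phi$, and its relations have size at most $2^{\aleph_0}$. For each open FD $ab\to c$, every member of $R_{ac}$ and every member of $R_{bc}$ has $2^{\aleph_0}$ extensions in $R_{abc}$.

We now thin out $R_{abc}$. List each member of $R_{ac}$ and of $R_{bc}$ twice, in a well-order in which every entry has fewer than $2^{\aleph_0}$ predecessors. For each entry in turn, select an extension in $R_{abc}$ whose restriction to $ab$ has not been used before. This is possible because the extensions of an entry have distinct restrictions to $ab$. Finally, select one extension of each unused member of $R_{ab}$. The selected relation has the same binary projections as $R_{abc}$. It satisfies $ab\to c$, and it violates both $ac\to b$ and $bc\to a$.

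By acyclicity, different open FDs have different contexts, so we can do this for all of them. No relation on at most two variables changes, and there is no context with four variables. We therefore obtain a model of $\Sigma_1$ that satisfies the open FDs, and hence a model of $\Sigma$. If $\Vars(\phi)$ is not the context of an open FD, its relation is unchanged and still violates $\phi$. If it is the context of an open FD $ab\to c$, then $\phi$ is $ac\to b$ or $bc\to a$, because $\phi\notin\Sigma$. So $\phi$ is violated in this case too.

The criterion needs polynomially many entailment tests, each in EXPTIME by Corollary~\ref{cor:upper}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{definition}
A \emph{subgroup circuit} over $A$ defines subgroups $H_1,\dots,H_m$ of $F(A)$, each by a gate
\[
H_k=\langle w\rangle,\qquad H_k=wH_iw^{-1},\qquad H_k=\langle H_i\cup H_j\rangle,\qquad\text{or}\qquad H_k=H_i\cap H_j,
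\]
where $i,j<k$ are distinct and the word $w$ is written out in full. The circuit \emph{computes} $H_m$. The \emph{membership problem} asks, for a circuit and a word $w_*$, whether $w_*\in H_m$.
\end{definition}

\subsection{From Circuits to FDs}

\begin{theorem}\label{thm:compile}
From a subgroup circuit and a word $w_*$ one can compute in polynomial time an acyclic set $\Sigma$ and a unary FD $\phi$ such that, for every $K$,
\[
w_*\in H_m\quad\Longleftrightarrow\quad\Sigma\models_K\phi .
\]
The instance has width at most four. If the circuit has no intersection gates, then the instance has width three and $\Sigma$ consists of unary FDs and CDs.
\end{theorem}
\begin{proof}
Read the gates as lower bounds on unknown subgroups $S_1,\dots,S_m$, of the forms
\[
\text{(a) } w\in S_k,\qquad\text{(b) } wS_iw^{-1}\subseteq S_k,\qquad\text{(c) } S_i\cap S_j\subseteq S_k.
\]
A join gives two constraints of type (b) with $w=1$. The least solution in $F(A)$ is $(H_1,\dots,H_m)$. Add two unknowns $S_0,S_{m+1}$ and two constraints of type (b), namely $S_m\subseteq S_{m+1}$ and $w_*S_0w_*^{-1}\subseteq S_{m+1}$. Assume that all words are reduced. Let $W$ consist of $1$, the letters of $A$, and all prefixes of the words in the constraints.

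\smallskip
\noindent\emph{The diagram.} Take variables $z_0,z_1,z_2,h_0,\dots,h_{m+1}$ and the following formal maps: $\alpha_w\colon z_0\to z_1$ and $\beta_w\colon z_1\to z_2$ for $w\in W$, a map $\pi_k\colon z_2\to h_k$ for each $k$, and a separate map $\mu\colon h_i\to h_k$ for each constraint of type (b). Composing from right to left, we impose the equations
\begin{align}
\beta_w\alpha_{w'}&=\beta_1\alpha_{ww'}&&\text{if $w$, $w'$ and their reduced product are in }W,\label{eq:mult}\\
\pi_k\beta_w&=\pi_k\beta_1&&\text{for each constraint of type (a)},\label{eq:a}\\
\mu\pi_i\beta_1&=\pi_k\beta_w&&\text{for each constraint of type (b)}.\label{eq:b}
\end{align}

\noindent\emph{The dependencies.} The set $\Sigma$ has three parts.
\begin{enumerate}
\item Each $\pi_k$ is represented by the FD $z_2\to h_k$. Each other map is represented by a path of two unary FDs through a fresh midpoint.
\item Each equation now compares two paths from some $s$ to some $s'$. Add a third path from $s$ to $s'$, of two FDs, through a fresh midpoint. Join it to each of the two given paths by a wheel with a fresh hub.
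\item For each constraint of type (c), add the FD $h_ih_j\to h_k$ and the CD $z_2h_ih_jh_k$. Also add the CD $z_2h_0h_{m+1}$.
\end{enumerate}
Let $\phi$ be $h_0\to h_{m+1}$. Hubs have no incoming arrows, and all other arrows respect the order $z_0,z_1,z_2,h_0,\dots,h_{m+1}$ once the midpoints are inserted. So $\Sigma$ is acyclic. The claims about size and width are immediate.

\smallskip
\noindent\emph{Suppose that $w_*\in H_m$.} Consider a homogeneous model of $\Sigma$ with group $G$. The formal maps become functions. These commute with the action of $G$, since the relations are $G$-invariant, and they satisfy the equations by Lemma~\ref{lem:wheel}. Choose $o_0\in D_{z_0}$ and put
\[
o_1=\alpha_1(o_0),\qquad o_2=\beta_1(o_1),\qquad d_k=\pi_k(o_2),\qquad S_k=\Stab(d_k).
\]
For $w\in W$ choose $\gamma_w\in G$ with $\alpha_w(o_0)=o_1\gamma_w$, taking $\gamma_1=1$. Equation \eqref{eq:mult} with $w'=1$ gives $\beta_w(o_1)=o_2\gamma_w$. In general it then gives $o_2\gamma_w\gamma_{w'}=o_2\gamma_{ww'}$.

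Let $\gamma\colon F(A)\to G$ be the homomorphism with $\gamma(a)=\gamma_a$ for $a\in A$. By induction on length, $o_2\gamma_w=o_2\gamma(w)$ for all $w\in W$. Indeed, if $w=ua$ then $o_2\gamma_w=o_2\gamma_u\gamma_a$, and if $w=ua^{-1}$ then $o_2\gamma_w\gamma_a=o_2\gamma_u$. Thus $\beta_w(o_1)=o_2\gamma(w)$.

Evaluating \eqref{eq:a} at $o_1$ gives $\gamma(w)\in S_k$. Evaluating \eqref{eq:b} at $o_1$ gives $\mu(d_i)=d_k\gamma(w)$, and hence $\gamma(w)S_i\gamma(w)^{-1}\subseteq S_k$. For a constraint of type (c), the relation over $z_2h_ih_jh_k$ contains $(o_2,d_i,d_j,d_k)$, so $S_i\cap S_j\subseteq S_k$ by \eqref{eq:stab}. The preimages $\gamma^{-1}(S_k)$ therefore satisfy all the constraints in $F(A)$. It follows that $\gamma(w_*)\in S_m\subseteq S_{m+1}$. Since also $\gamma(w_*)S_0\gamma(w_*)^{-1}\subseteq S_{m+1}$, we get $S_0\subseteq S_{m+1}$. The relation over $z_2h_0h_{m+1}$ is the orbit of $(o_2,d_0,d_{m+1})$, so it satisfies $\phi$ by \eqref{eq:stab}. Theorem~\ref{thm:char} gives $\Sigma\models_K\phi$.

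\smallskip
\noindent\emph{Suppose that $w_*\notin H_m$.} Let $G=F(A\cup\{t\})$ for a new letter $t$, and put $H_0=\langle t\rangle$ and $H_{m+1}=\langle H_m,\,w_*tw_*^{-1}\rangle$. The groups $H_0,\dots,H_{m+1}$ satisfy all the constraints. Moreover $t\notin H_{m+1}$. To see this, let $F(A)$ act on its right cosets of $H_m$ and fix one extra point, and let $t$ be the transposition of that point and the coset $H_m$. Since $H_mw_*\neq H_m$, the coset $H_m$ is fixed by $H_{m+1}$, but it is moved by $t$.

Let $D_{z_i}=G$, and let $D_{h_k}$ be the set of right cosets of $H_k$ in $G$. Define
\[
\alpha_w(g)=\beta_w(g)=wg,\qquad\pi_k(g)=H_kg,\qquad\mu(H_ig)=H_kwg,
\]
where $\mu$ belongs to the constraint $wS_iw^{-1}\subseteq S_k$. These are well-defined surjections, and they satisfy the equations. Let the third path of each equation carry the common composite of its two sides, and let each midpoint copy the value at the start of its path. Call the unary FDs that do not start at a hub \emph{links}. Every link now carries a surjection.

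We define relations on three kinds of \emph{blocks} of variables. A link gets the graph of its surjection. A wheel with paths from $s$ to $s'$ gets one assignment for each $\sigma\in D_s$, which gives the hub the value $\sigma$ and every other variable the image of $\sigma$ along its path. This is unambiguous, since the two paths meet only at their ends and define the same function. The block $\{z_2,h_0,\dots,h_{m+1}\}$ gets the assignments $(g,H_0g,\dots,H_{m+1}g)$ for $g\in G$.

Each member of $\Sigma$ was introduced within one block, and we give its context the projection from that block. Contexts taken from different blocks meet in at most one variable or in a link, because hubs are private to their wheels. In each context, a variable $v$ takes all the values in $D_v$, and a link carries the whole graph of its surjection. Here we use that the only links inside the last block are $z_2\to h_k$. So the relations are locally consistent, and all unary FDs hold. By \eqref{eq:stab}, the FDs $h_ih_j\to h_k$ hold as well, and $\phi$ fails because $H_0\not\subseteq H_{m+1}$. Theorem~\ref{thm:char} gives $\Sigma\not\models_K\phi$.
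\end{proof}

\subsection{From Alternating Machines to Circuits}

We use machines with a circular tape of $N$ cells over an alphabet $\Gamma$ with blank $\blank$. A \emph{tape} $v$ consists of a head position $h\in\mathbb{Z}_N$ and contents $v_0,\dots,v_{N-1}\in\Gamma$. Let $v_\circ$ be the blank tape with $h=0$. An \emph{action} does nothing, moves the head one cell to the left or right, or rewrites $b$ to $b'$ for given $b,b'\in\Gamma$. A rewrite is defined only when the scanned symbol is $b$. Every action $\tau$ is thus a partial injection $v\mapsto v\tau$ on tapes.

A machine $M$ has finitely many states, among them $\qin$ and $\qacc$, and finitely many \emph{clauses} $c=(q;\tau_1,q_1;\tau_2,q_2)$. Such a clause belongs to the state $q$. The state $\qacc$ has no clauses. Each other state is \emph{universal}, with exactly one clause, or \emph{existential}, with $(\tau_1,q_1)=(\tau_2,q_2)$ in all its clauses. The \emph{accepting} pairs form the least set that contains $(\qacc,v_\circ)$, and contains $(q,v)$ whenever, for some clause of $q$, both $(q_1,v\tau_1)$ and $(q_2,v\tau_2)$ are defined and belong to it. We say that $M$ \emph{accepts} if $(\qin,v_\circ)$ is accepting.

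A space-bounded alternating Turing machine with a given input is easily put in this form. Let it write the input first, make universal branching binary, split each transition into a rewrite and a move, and restore $v_\circ$ before accepting. Alternating polynomial space is EXPTIME, and alternating exponential space is 2EXPTIME \citep{CKS81}. So acceptance is EXPTIME-hard if $N$ is given in unary, and 2EXPTIME-hard if $N=2^n$ with $n$ given in unary.

We represent a pair $(q,v)$ by two vertices that will be folded together exactly when the pair is accepting. Let $Q$ contain two symbols $q^0,q^1$ for each state $q$, and a symbol $m_c$ for each clause $c$. Let $E$ contain two letters $f_{c,1},f_{c,2}$ for each clause.

\begin{definition}
A \emph{host} for $M$ is an inverse automaton $\cZ$, over an alphabet containing $Q\cup E$, with distinct vertices $[v]$ and $[v,r]$ for all tapes $v$ and all $r\in Q$, and possibly other vertices. The edges incident with vertices of the form $[v,r]$ must be exactly the edges $[v]\xrightarrow{r}[v,r]$ and, for each clause $c=(q;\tau_1,q_1;\tau_2,q_2)$, the edges
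\begin{align*}
[v,q^0]&\xrightarrow{f_{c,1}}[v\tau_1,q_1^0],&[v,m_c]&\xrightarrow{f_{c,1}}[v\tau_1,q_1^1]&&\text{if $v\tau_1$ is defined},\\
[v,m_c]&\xrightarrow{f_{c,2}}[v\tau_2,q_2^0],&[v,q^1]&\xrightarrow{f_{c,2}}[v\tau_2,q_2^1]&&\text{if $v\tau_2$ is defined}.
\end{align*}
\end{definition}

Thus each letter of $E$ combines an action on tapes with a partial injection on $Q$.

\begin{lemma}\label{lem:host}
Let $\cZ$ be a host for $M$, and let $H$ be generated by $\Loops(\cZ,[v_\circ])$ and the word $\qacc^0(\qacc^1)^{-1}$. Then $M$ accepts iff $\qin^0(\qin^1)^{-1}\in H$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ For a vertex $z$ in the component of $[v_\circ]$, put $\lambda(z)=Hw$, where $w$ labels a walk from $[v_\circ]$ to $z$. This coset does not depend on the walk. An edge $z\xrightarrow{f}z'$ gives $\lambda(z)f=\lambda(z')$. We show by induction that $\lambda[v,q^0]=\lambda[v,q^1]$ for every accepting pair $(q,v)$ with $[v]$ in this component. For $(\qacc,v_\circ)$ this holds by the choice of $H$. If $(q,v)$ is accepting by a clause $c$, then $[v\tau_1]$ and $[v\tau_2]$ lie in the component too. The induction hypothesis gives $\lambda[v,q^0]f_{c,1}=\lambda[v,m_c]f_{c,1}$ and $\lambda[v,m_c]f_{c,2}=\lambda[v,q^1]f_{c,2}$, and we cancel the letters. For $(\qin,v_\circ)$ we obtain $H\qin^0=H\qin^1$.

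$(\Leftarrow)$ \emph{Tie} $[v_\circ,\qacc^0]$ to $[v_\circ,\qacc^1]$. For each clause $c=(q;\tau_1,q_1;\tau_2,q_2)$ and tape $v$, tie $[v,q^0]$ to $[v,m_c]$ if $(q_1,v\tau_1)$ is defined and accepting. Likewise, tie $[v,m_c]$ to $[v,q^1]$ if $(q_2,v\tau_2)$ is defined and accepting. Let $\sim$ be the equivalence relation generated by the ties. It has two properties.
\begin{enumerate}
\item[(i)] $[v,q^0]\sim[v,q^1]$ iff $(q,v)$ is accepting. This is clear for $\qacc$. For any other state, a sequence of ties between the two vertices must pass through some $[v,m_c]$ that has both its ties.
\item[(ii)] For a clause $c$ of $q$ and $i\in\{0,1\}$, we have $[v,m_c]\sim[v,q^i]$ only if the two are tied. If $q$ is universal, the possible ties form a path on three vertices with $[v,m_c]$ in the middle. If $q$ is existential, $[v,m_c]$ has both its ties or neither.
\end{enumerate}

We claim that $\cZ/{\sim}$ is an inverse automaton. Take two distinct edges with the same label whose sources, or whose targets, are equivalent. Distinct equivalent vertices have the form $[v',r],[v',r']$ with $r\neq r'$, so the label is in $E$. Say it is $f_{c,1}$; the other case is symmetric. Since $\tau_1$ is injective, the two edges are those displayed for $f_{c,1}$ and a single tape $v$. By (i) and (ii), equivalence of their sources and equivalence of their targets both mean that $(q_1,v\tau_1)$ is accepting. So the two edges coincide in the quotient, which proves the claim.

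All generators of $H$ label closed walks at $[v_\circ]$ in the quotient. If $\qin^0(\qin^1)^{-1}\in H$, then by (F1) this reduced word does too. Hence $[v_\circ,\qin^0]\sim[v_\circ,\qin^1]$, and $M$ accepts by (i).
\end{proof}

It remains to compute the loop group of a host by a small circuit. The following construction gains one exponential without using intersections.

Let $B$ be an alphabet disjoint from $E$, and let $\ell\geq1$. A \emph{box} is a tuple $\rho=(\rho_1,\dots,\rho_\ell)$ of partial injections on $B$. It acts partially on words of length at most $\ell$, by $(b_1\cdots b_i)\rho=(b_1\rho_1)\cdots(b_i\rho_i)$. Suppose that each $f\in E$ comes with its own list of boxes, and that the union of their actions on $B^\ell$ is a partial injection. The associated \emph{tree automaton} $\cY$ has as its vertices the words over $B$ of length at most $\ell$. It has three kinds of edges:
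\begin{itemize}
\item $u\xrightarrow{b}ub$, for $|u|<\ell$ and $b\in B$;
\item $u\xrightarrow{f}u\rho$, for $|u|=\ell$ and each box $\rho$ of $f$ that is defined on $u$;
\item $u\xrightarrow{e_{\rho,i}}u\rho$, for $0<|u|=i<\ell$ and each listed box $\rho$ that is defined on $u$. Here the $e_{\rho,i}$ are fresh letters.
\end{itemize}
An edge that arises from several boxes is counted once, so $\cY$ is an inverse automaton. Edges of the third kind allow a circuit to describe $\cY$ one level at a time. The calculation is in the appendix.

\begin{lemma}\label{lem:tree}
From $B$ and the lists of boxes one can compute in polynomial time a circuit without intersection gates for $\Loops(\cY,\varepsilon)$, where $\varepsilon$ is the empty word.
\end{lemma}

\begin{theorem}\label{thm:circuits}
The membership problem for subgroup circuits is 2EXPTIME-hard. For circuits without intersection gates it is EXPTIME-hard.
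\end{theorem}
\begin{proof}
By Lemma~\ref{lem:host}, it suffices to produce in polynomial time a circuit for $\Loops(\cZ,[v_\circ])$, for some host $\cZ$.

\smallskip
\noindent\textbf{Case 1.} $N$ is given in unary. Let $B$ be the disjoint union of $\mathbb{Z}_N$, $\Gamma$ and $Q$, and let $\ell=N+2$. Let $[v]$ be the word $hv_0\cdots v_{N-1}$, and let $[v,r]$ be this word followed by $r$. For a fixed head position, a letter of $E$ acts on each coordinate separately. So it is given by $N$ boxes, one for each head position. The vertices $[v,r]$ are leaves, and edges of the third kind do not touch leaves. Hence $\cY$ is itself a host. Lemma~\ref{lem:tree} and one conjugation, by the word $[v_\circ]$, give a circuit without intersection gates.

\smallskip
\noindent\textbf{Case 2.} $N=2^n$. This time $\cY$ describes a single cell. Let $B$ be the disjoint union of $\{\mathtt0,\mathtt1\}$, $\Gamma$ and $Q$, let $\ell=n+2$, and identify $\mathbb{Z}_N$ with $\{\mathtt0,\mathtt1\}^n$. A leaf $jar$ records the position $j$ of a cell relative to the head, its content $a\in\Gamma$, and a symbol $r\in Q$. A letter of $E$ acts on $r$ by its partial injection, and on $ja$ according to its action:
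\begin{itemize}
\item Doing nothing fixes $ja$. This is one box.
\item Moving the head by $\delta=\pm1$ sends $ja$ to $(j-\delta)a$. This is a union of $n+1$ boxes, one for each length of the carry.
\item Rewriting $b$ to $b'$ sends $\mathtt0^nb$ to $\mathtt0^nb'$, fixes $ja$ if $j\neq\mathtt0^n$, and is undefined otherwise. This is a union of one box for $j=\mathtt0^n$ and $n$ boxes that each require one bit of $j$ to be $\mathtt1$.
\end{itemize}
All these maps are partial injections. Let $\cZ$ be the product of $N$ copies of $\cY$. For a tape $v$ with head position $h$, put
\[
[v]=\big((i-h)\,v_i\big)_{i\in\mathbb{Z}_N},\qquad[v,r]=\big((i-h)\,v_i\,r\big)_{i\in\mathbb{Z}_N}.
\]
An edge of the product must be present in every coordinate. The only edge at $[v,r]$ with a label outside $E$ is therefore $[v]\xrightarrow{r}[v,r]$. The coordinate $i=h$ is the only one with relative position zero, so a letter of $E$ is defined at $[v,r]$ exactly when the host requires it, and it has the required effect. The same holds for inverse letters, since the inverse of each map in the list is the map of the inverse action. Hence $\cZ$ is a host.

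Let $J_0=\Loops(\cY,\varepsilon)$, which has a small circuit by Lemma~\ref{lem:tree}, and put
\[
J_{k+1}=\mathtt0^{-1}J_k\,\mathtt0\;\cap\;\mathtt1^{-1}J_k\,\mathtt1.
\]
Then $J_n=\bigcap_{j\in\{\mathtt0,\mathtt1\}^n}j^{-1}J_0\,j$. By (F1),
\[
\Loops(\cZ,[v_\circ])=\bigcap_j\Loops(\cY,j\blank)=\blank^{-1}J_n\,\blank,
\]
which takes only $3n+1$ further gates.
\end{proof}

\subsection{Complexity and Axiomatisability}

\begin{theorem}\label{thm:main}
Let $K$ be a non-trivial positive commutative monoid. For acyclic $\Sigma$, the problem $\Sigma\models_K\phi$ has the following complexity under polynomial-time many-one reductions.
\begin{enumerate}
\item It is EXPTIME-complete for instances of width at most three, and also when $\Sigma$ consists of unary FDs and arbitrary CDs. It is EXPTIME-hard under both restrictions together.
\item It is 2EXPTIME-complete in general, and 2EXPTIME-hard at width four.
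\end{enumerate}
Both lower bounds hold with $\phi$ unary.
\end{theorem}
\begin{proof}
The upper bounds are Corollary~\ref{cor:upper} and Proposition~\ref{prop:ternary}. The lower bounds follow from Theorems~\ref{thm:compile} and~\ref{thm:circuits}.
\end{proof}

For a set $\mathcal{S}$ of rules, \emph{one-step derivability} is the problem of deciding whether a given FD follows by a single rule application from premises in a given set. For the cycle and chain rules it is in NL \citep{BHKPV}.

\begin{corollary}\label{cor:rules}
Let $\mathcal{S}$ be a possibly infinite set of rules whose derivations are sound for $\models_K$.
\begin{enumerate}
\item If one-step derivability is in PTIME, then $\mathcal{S}$ is incomplete for acyclic sets of unary FDs and CDs of width three.
\item If one-step derivability is in EXPTIME, then $\mathcal{S}$ is incomplete for acyclic sets of FDs of width four.
\end{enumerate}
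\end{corollary}
\begin{proof}
Derivations introduce no new contexts, so at bounded width only linearly many FDs may occur in them. Derivability can then be decided by saturation, with polynomially many one-step tests. By Theorem~\ref{thm:main}, completeness would give $\mathrm{PTIME}=\mathrm{EXPTIME}$ in the first case and $\mathrm{EXPTIME}=\mathrm{2EXPTIME}$ in the second. Both contradict the time hierarchy theorem.
\end{proof}

An inclusion dependency is \emph{typed} if it has the form $R[Z]\subseteq S[Z]$.

\begin{corollary}\label{cor:ind}
Finite and unrestricted implication of an FD from acyclic FDs and typed inclusion dependencies are both 2EXPTIME-hard, already for relations of arity at most four.
\end{corollary}
\begin{proof}
For an instance from Theorem~\ref{thm:compile}, take a relation $R_p$ for each set $p=\Vars(\psi)$ with $\psi\in\Sigma\cup\{\phi\}$. Impose the FDs of $\Sigma$, and $R_p[p\cap q]\subseteq R_q[p\cap q]$ whenever $p\cap q\neq\emptyset$. The contexts form a connected hypergraph, so in a database that meets these constraints and violates $\phi$, no relation is empty. Such databases are therefore exactly the models that violate $\phi$, and Theorem~\ref{thm:char} applies.
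\end{proof}

\section{Conclusions and further directions}

Within a single relation, entailment of FDs takes linear time \citep{BB79}. Under local consistency, acyclic unary FDs already require exponential time once three variables can be observed together. A fourth variable lets an FD $ab\to c$ share its whole context with a larger one, and the complexity for acyclic FDs rises by another exponential. Larger contexts cause no further rise. In particular, the tractable axiomatisation of \citet{BHKPV} for binary contexts has no tractable complete extension to ternary contexts.

\medskip
\noindent\textbf{Future work.} Three questions arise from the proofs.
\begin{itemize}
\item How large must a finite counterexample to an acyclic instance be? Our algorithms never construct one, and our use of (F3) gives no explicit bound.
\item Is Corollary~\ref{cor:ind} tight? Our upper bound uses the symmetry of local consistency, which arbitrary typed inclusion dependencies lack.
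\item Does entailment become tractable for acyclic FDs if the hypergraph of contexts has bounded treewidth?
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem[Abramsky and Brandenburger(2011)]{AB11}
Abramsky, S., and Brandenburger, A. 2011. The sheaf-theoretic structure of non-locality and contextuality. \emph{New J. Phys.} 13:113036.

\bibitem[Atserias and Kolaitis(2025)]{AK25}
Atserias, A., and Kolaitis, P.~G. 2025. Consistency of relations over monoids. \emph{J. ACM} 72(3):18:1--18:47.

\bibitem[Avenhaus and Madlener(1984)]{AM84}
Avenhaus, J., and Madlener, K. 1984. The Nielsen reduction and P-complete problems in free groups. \emph{Theor. Comput. Sci.} 32:61--76.

\bibitem[Barlag et~al.(2025)]{BHKPV}
Barlag, T.; Hannula, M.; Kontinen, J.; Pardal, N.; and Virtema, J. 2025. Locally consistent K-relations: Entailment and axioms of functional dependence. arXiv:2505.11057.

\bibitem[Beeri and Bernstein(1979)]{BB79}
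Beeri, C., and Bernstein, P.~A. 1979. Computational problems related to the design of normal form relational schemas. \emph{ACM Trans. Database Syst.} 4(1):30--59.

\bibitem[Beeri et~al.(1983)]{BFMY83}
Beeri, C.; Fagin, R.; Maier, D.; and Yannakakis, M. 1983. On the desirability of acyclic database schemes. \emph{J. ACM} 30(3):479--513.

\bibitem[Birget et~al.(2000)]{BMMW00}
Birget, J.-C.; Margolis, S.; Meakin, J.; and Weil, P. 2000. PSPACE-complete problems for subgroups of free groups and inverse finite automata. \emph{Theor. Comput. Sci.} 242:247--281.

\bibitem[Chan and Yeung(2002)]{CY02}
Chan, T.~H., and Yeung, R.~W. 2002. On a relation between information inequalities and group theory. \emph{IEEE Trans. Inf. Theory} 48(7):1992--1995.

\bibitem[Chandra et~al.(1981)]{CKS81}
Chandra, A.~K.; Kozen, D.~C.; and Stockmeyer, L.~J. 1981. Alternation. \emph{J. ACM} 28(1):114--133.

\bibitem[Chandra and Vardi(1985)]{CV85}
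Chandra, A.~K., and Vardi, M.~Y. 1985. The implication problem for functional and inclusion dependencies is undecidable. \emph{SIAM J. Comput.} 14(3):671--677.

\bibitem[Cosmadakis(1985)]{Cos85}
Cosmadakis, S.~S. 1985. \emph{Equational Theories and Database Constraints}. Ph.D. thesis, MIT.

\bibitem[Cosmadakis and Kanellakis(1984)]{CK84}
Cosmadakis, S.~S., and Kanellakis, P.~C. 1984. Functional and inclusion dependencies: A graph theoretic approach. In \emph{PODS}. doi:10.1145/588011.588016.

\bibitem[Goldschlager(1977)]{Gol77}
Goldschlager, L.~M. 1977. The monotone and planar circuit value problems are log space complete for P. \emph{SIGACT News} 9(2):25--29.

\bibitem[Hall(1949)]{Hal49}
Hall, M., Jr. 1949. Coset representations in free groups. \emph{Trans. Amer. Math. Soc.} 67:421--432.

\bibitem[Hannula et~al.(2026)]{HIV26}
Hannula, M.; Ismikhanov, T.; and Virtema, J. 2026. Dichotomy for axiomatising inclusion dependencies on K-databases. arXiv:2602.18390.

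\bibitem[Kapovich and Myasnikov(2002)]{KM02}
Kapovich, I., and Myasnikov, A. 2002. Stallings foldings and subgroups of free groups. \emph{J. Algebra} 248(2):608--668.

\bibitem[Kozen(1977)]{Koz77}
Kozen, D. 1977. Lower bounds for natural proof systems. In \emph{FOCS}, 254--266.

\bibitem[Minasyan(2022)]{Min22}
Minasyan, A. 2022. On double coset separability and the Wilson--Zalesskii property. arXiv:2208.04058.

\bibitem[Stallings(1983)]{Sta83}
Stallings, J.~R. 1983. Topology of finite graphs. \emph{Invent. Math.} 71:551--565.

\bibitem[Wilson and Zalesskii(1998)]{WZ98}
Wilson, J.~S., and Zalesskii, P.~A. 1998. Conjugacy separability of certain Bianchi groups and HNN extensions. \emph{Math. Proc. Cambridge Philos. Soc.} 123(2):227--242.

\end{thebibliography}

\appendix
\section{Full proofs}

\begin{proof}[Proof of Proposition~\ref{prop:ptime}]
Membership in PTIME is proved by \citet{BHKPV}. For hardness we reduce from the monotone circuit value problem, which is PTIME-complete \citep{Gol77}. By inserting OR gates with one input, we may assume that the two inputs of each AND gate are distinct OR gates that feed no other gate. The variables are the gates and one more variable $y$, which we regard as true. The set $\Sigma$ contains
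\begin{itemize}
\item $g\to y$, for each true input gate $g$;
\item $g\to i$ and the CD $giy$, for each OR gate $g$ and each of its inputs $i$;
\item $g\to i$ and the CDs $gij$, $gjy$, $ijy$, for each AND gate $g$ with first input $i$ and second input $j$.
\end{itemize}
This set is acyclic. We ask whether $o\to y$ is derivable, where $o$ is the output gate.

If a gate $g$ is true, then $g\to y$ is derivable, by induction over the circuit. Use the chain rule with $(x_1,x_2,x_3)=(g,i,y)$. For an OR gate with a true input $i$ take $c_1=c_2=i$, and for an AND gate take $c_1=c_2=j$.

Conversely, let $\Delta$ consist of the trivial unary FDs, the unary FDs of $\Sigma$, and $g\to y$ for all true gates $g$. We show that no permitted rule application leads from $\Delta$ to a unary FD outside $\Delta$. This is clear for reflexivity, and for the cycle rule because $\Delta$ is acyclic. Consider an application of the chain rule with $x_1\neq x_n$. Then $x_1\neq y$, as no arrow leaves $y$.

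Suppose that $x_n\neq y$. Two gates that share a context are either joined by an FD of $\Sigma$, or form a pair $\{g,j\}$ or $\{i,j\}$ at an AND gate $g$. No path joins a pair of the latter kind: no arrow enters $j$, no path leads from $j$ to $g$, and the only arrow into $i$ comes from $g$. By acyclicity, $x_1\to x_n$ is therefore in $\Sigma$.

Suppose that $x_n=y$ and, for a contradiction, that $x_1$ is false. Every $c_l$ is true, since $c_l\to y$ is in $\Delta$. Let $x_k$ be the last false member of the chain. Then $x_k$ is an AND gate $g$, its first input $i=x_{k+1}$ is true, and its second input $j$ is false. The only maximal context containing $g$ and $i$ is $gij$, so the CD $x_kc_kx_{k+1}$ forces $c_k=i$. If $x_l=g$ and $c_l=i$ for some $l>1$, then the CD $c_{l-1}x_lc_l$ forces $c_{l-1}=i$ in the same way. The CD $x_{l-1}c_{l-1}x_l$ then gives $x_{l-1}\in\{g,i,j\}$, and the FD $x_{l-1}\to g$ gives $x_{l-1}=g$. By downward induction, $x_1=g$ and $c_1=i$. But then the premise $x_1c_1x_n$ is $giy$, which is not a context.
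\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
For a box $\rho$ of the letter $f$, put $e_{\rho,0}=1$ and $e_{\rho,\ell}=f$. For each word $u$ on which $\rho$ is defined, put
\[
g_{\rho,u}=u\,e_{\rho,|u|}\,(u\rho)^{-1}.
\]
In particular $g_{\rho,\varepsilon}=1$. The edges labelled by $B$ form a spanning tree of $\cY$, so by (F1) the elements $g_{\rho,u}$ generate $\Loops(\cY,\varepsilon)$.

Let $L_{\rho,\ell}$ be the trivial group, and for $i=\ell,\dots,1$ put
\[
L_{\rho,i-1}=\big\langle\; b\,e_{\rho,i}\,(b\rho_i)^{-1}e_{\rho,i-1}^{-1},\;\; b\,L_{\rho,i}\,b^{-1}\;\bigm|\; b\in\operatorname{dom}\rho_i\;\big\rangle.
\]
This takes $O(\ell|B|)$ gates, none of them an intersection. Unfolding the recursion, $L_{\rho,0}$ is generated by the elements
\[
u\,b\,e_{\rho,i}\,(b\rho_i)^{-1}e_{\rho,i-1}^{-1}\,u^{-1}=g_{\rho,ub}\;g_{\rho,u}^{-1},
\]
where $ub$ ranges over the non-empty words on which $\rho$ is defined and $i=|ub|$. By induction on the length of $u$, these elements generate the same group as the elements $g_{\rho,u}$. Hence $\Loops(\cY,\varepsilon)$ is the join of the groups $L_{\rho,0}$ over all listed boxes.
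\end{proof}

\end{document}
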